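# Exact and Sample-Optimal Federated Learning of Well-Conditioned LiNGAMs via Pairwise Cumulants

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated causal discovery, clients hold different samples and different variables, and the server may never see statistics of more than two variables at once. A recent method finds the sources of a linear non-Gaussian acyclic model (LiNGAM) from pairwise third-order cumulants. We show that two models with opposite causal orders can share all these cumulants. Adding covariances gives an exact source criterion. It uses pairwise cumulants up to order $R$ and holds for all causal strengths, provided that at most one noise term has vanishing cumulants of all orders $3,\dots,R$. We then consider well-conditioned models with sub-Gaussian noise, in which every noise term has one such cumulant bounded away from zero. For $d$ variables and edge strengths at least $\beta$, our one-round, polynomial-time algorithm recovers the graph with probability $1-\delta$ once each pair has been observed $O(\beta^{-2}\log(d/\delta))$ times. This holds for horizontal, vertical and hybrid partitions, without faithfulness or a separate degree bound. The rate is optimal in $d$, $\beta$ and $\delta$, even for centralized data.

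## Introduction

Causal structure learning infers cause and effect from observational data. These data are often divided among institutions that cannot pool them. The division may be by samples (horizontal), by variables (vertical), or by both (hybrid). When variables are divided, the sets needed for regression or conditional independence testing may be present at no client. Huang et al. (2020) handled non-identical variable sets with access to the raw data. Chen et al. (2025) proposed FedISHC, which needs only one round of communication and a client for each pair of variables. Their main result, Theorem 3, characterizes sources by an identity among pairwise third-order cumulants.

However, this identity carries no information for symmetric noise. We show that it can also accept a sink when every noise term is skewed. Other low-order pairwise criteria hold for generic parameters (Wang and Drton 2020; Drton et al. 2025), and the finite-sample theory of Wang and Drton assumes that their statistic is separated from zero. Known results without genericity use more information: full independence of residuals (Shimizu et al. 2011), or the entire third-order tensor, which involves triples of variables (Schneider, Grosdos, and Uschmajew 2026). Oh, Han, and Park (2025) obtained the optimal dependence of the sample size on dimension and in-degree, but from samples in which all variables are observed together.

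To address these issues, we combine covariances with two cross cumulants. One identity turns a second identity into a sum of squares, so that cancellation becomes impossible. The argument also tolerates errors, with constants independent of the dimension. This leads to a method that we call FedESI (federated exact source identification).

Our contributions are as follows: 1) We prove a pairwise source criterion without genericity or faithfulness, which covers symmetric noise with a nonzero higher-order cumulant and allows one Gaussian noise term (Theorem 1). 2) Under the regularity conditions of Assumption 2, we prove that every non-source violates the criterion by at least a constant multiple of $\beta$, at every stage of the recursion (Theorem 3). 3) Under the same conditions, we show that $\Theta(\beta^{-2}\log(d/\delta))$ observations per pair are necessary and sufficient, even if each client holds only two variables (Theorems 4 and 5). All proofs are in the Appendix.

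## Preliminary

### Linear Non-Gaussian Acyclic Model

Let $d\ge2$. The vector $X=(x_1,\dots,x_d)^\top$ follows the model of Shimizu et al. (2006),

$$X=\mathbf BX+E,\qquad\text{so that}\qquad X=\mathbf AE,\quad \mathbf A=(\mathbf I-\mathbf B)^{-1}. \tag{1}$$

The noise terms $e_k$ are independent and centered, with variances $\sigma_k^2>0$. The graph has an edge $j\to i$ when $b_{ij}\ne0$, and it is acyclic. The entry $a_{ij}$ of $\mathbf A$ is the total effect of $x_j$ on $x_i$.

We write $\mathrm{pa}(s)$ for the parents of $s$, $b_s$ for row $s$ of $\mathbf B$, and $\Sigma$ for the covariance matrix of $X$. A *source* has no parents. A set is *ancestral* if it contains the parents of all its members. The norm $\|\cdot\|$ is Euclidean, and $\mathbf 1_s$ is the $s$-th coordinate vector.

### Cumulants

Let $C_r(x)$ be the $r$-th cumulant of $x$. Let $C_{r-h,h}(x,y)$ be the joint cumulant of $r-h$ copies of $x$ and $h$ copies of $y$. It is a fixed polynomial in the moments $\mathbb E[x^py^{h'}]$ with $p\le r-h$ and $h'\le h$. Multilinearity and independence give

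$$C_{r-h,h}(x_i,x_j)=\sum_k a_{ik}^{r-h}a_{jk}^h\,C_r(e_k). \tag{2}$$

### Problem Definition and Assumptions

Each individual carries an independent copy of $X$. Each client records some variables of some individuals, according to a pattern fixed in advance. Clients may share individuals. The server must recover $\mathbf B$.

The finite-sample results use two assumptions. The first is a quantitative form of the coverage assumption of Chen et al.

**Assumption 1** *For each pair $i,j$, at least $n$ individuals have $x_i$ and $x_j$ recorded together at a client. The client may vary with the individual.*

**Assumption 2** *For known $\Lambda\ge1$, $\gamma>0$, $R\ge3$ and $\beta\in(0,1]$:*

1. *the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$;*
2. *each $z_k=e_k/\sigma_k$ has sub-Gaussian norm at most $\Lambda$ and satisfies $\max_{3\le r\le R}|C_r(z_k)|\ge\gamma$;*
3. *each nonzero $b_{ij}$ satisfies $|b_{ij}|\ge\beta$.*

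Directed paths may cancel, the depth is unrestricted, and in-degrees may be of order $\beta^{-2}$. Throughout, $c$ and $C$ denote positive constants that depend only on $(\Lambda,\gamma,R)$.

## Exact Federated Source Identification Criterion

### Identification from Exact Cumulants

We start with an example. Let $\varphi=(1+\sqrt5)/2$ and $\psi=(1-\sqrt5)/2$, and consider two models:

$$\begin{array}{llll}
\text{I:}& x_1=e_1,& x_2=\varphi e_1+e_2,& x_3=e_1+e_2+e_3,\\
\text{II:}& x_3=e_3,& x_2=\psi e_3+e_2,& x_1=e_1+e_2+e_3.
\end{array}$$

The third cumulants of $(e_1,e_2,e_3)$ are $(1,-\sqrt5,\sqrt5)$ in Model I and $(-\sqrt5,\sqrt5,1)$ in Model II. The two graphs are complete and have opposite orders. By Eq. (2), both models give $C_3(x_1)=C_3(x_3)=1$, $C_3(x_2)=2$, and the following cross cumulants.

| | $(x_1,x_2)$ | $(x_3,x_2)$ | $(x_1,x_3)$ |
|---|---|---|---|
| $C_{2,1}$ | $\varphi$ | $\psi$ | $1$ |
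| $C_{1,2}$ | $\varphi^2$ | $\psi^2$ | $1$ |

The criterion of Chen et al. accepts $x_s$ when $C_3(x_s)C_{1,2}(x_s,x_j)=C_{2,1}(x_s,x_j)^2$ for all $j$. It therefore accepts the sink $x_3$ of Model I, so their Theorem 3 needs an additional hypothesis. Moreover, no rule based only on pairwise third-order cumulants can be correct for both models.

We therefore bring in the regression coefficient $\alpha_j=\Sigma_{sj}/\Sigma_{ss}$ and define

$$\tau^{(r)}_{sj}=\max_{h\in\{1,2\}}\big|C_{r-h,h}(x_s,x_j)-\alpha_j^h\,C_r(x_s)\big|. \tag{3}$$

For $r=3$, the term $h=1$ is a rescaling of the statistic of Wang and Drton (2020). That term alone is also insufficient. It vanishes at every order for the effect $x_2=x_1+e_2$ when the two noise terms have the same law. Together, the two terms leave no exceptions.

**Theorem 1** *Let $X$ follow Eq. (1) with finite moments of order $R\ge3$. Suppose that at most one noise term has $C_3(e_k)=\dots=C_R(e_k)=0$. Then $x_s$ is a source if and only if*

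$$\sum_{r=3}^R\sum_{j\ne s}\tau^{(r)}_{sj}=0 .$$

*If $C_r(x_s)\neq0$ for some $3\le r\le R$, that order alone suffices, and the hypothesis on the noise cumulants is not needed.*

Two Gaussian noise terms cannot be allowed in general, since a bivariate Gaussian model can be reversed.

For an ancestral set $P$, put $\tilde x_j=\sum_{k\notin P}a_{jk}e_k$, which is zero for $j\in P$. We remove $P$ at the level of cumulants, as Chen et al. do at order three. For $r\ge2$, Eq. (2) gives

$$C_{r-h,h}(\tilde x_s,\tilde x_j)=C_{r-h,h}(x_s,x_j)-\sum_{k\in P}a_{sk}^{r-h}a_{jk}^h\,C_r(e_k). \tag{4}$$

**Corollary 2** *Among models satisfying the hypotheses of Theorem 1, the cumulants $C_{r-h,h}(x_i,x_j)$ with $2\le r\le R$ and $h\le2$ determine $\mathbf B$.*

### Identification from Approximate Cumulants

An algorithm must distinguish zero from nonzero, and it may adjust for an incorrect parent set. We handle both difficulties with one score.

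For $s\notin S$, let $\theta=\theta(s,S)\in\mathbb R^d$ be the population regression coefficients of $x_s$ on $x_S$, extended by zeros. Define

$$y=x_s-\theta^\top X,\qquad \rho=\rho(s,S)=\Sigma(\mathbf 1_s-\theta),\qquad \alpha_j=\rho_j/\rho_s .$$

Thus $\rho_j=\mathrm{Cov}(y,x_j)$ and $\rho_s=\mathrm{Var}(y)$. The score is

$$\tau(s,P,S)=\max_{3\le r\le R}\ \max_{j}\ \max_{h\in\{1,2\}}\big|C_{r-h,h}(\tilde x_s,\tilde x_j)-\alpha_j^h\,C_r(\tilde x_s)\big|. \tag{5}$$

For $P=S=\emptyset$, it is the largest of the quantities in Eq. (3).

**Theorem 3** *Under Assumption 2, there is $c_*=c_*(\Lambda,\gamma,R)>0$ such that, for every ancestral set $P$, every $s\notin P$ and every $S\subseteq P$:*

1. *if $\mathrm{pa}(s)\subseteq S$, then $\tau(s,P,S)=0$;*
2. *otherwise, $\tau(s,P,S)\ge c_*\beta$.*

The separation therefore follows from conditions on the model, and it does not shrink with the dimension, depth or degree.

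## FedESI Method

FedESI has three steps. The clients send pairwise moments. The server proposes parent sets. It then accepts or rejects each proposal using Theorem 3. For a failure probability $\delta\in(0,1/2]$, set

$$H=\log(d/\delta),\qquad \varepsilon=\sqrt{H/n},\qquad T=\lceil\Lambda^2\log(1/\varepsilon)\rceil,$$

$$q=\lceil\Lambda^2/\beta^2\rceil,\qquad N=\lceil2\Lambda^2\log(64\Lambda^2)\rceil .$$

### Step 1: Pairwise Moment Estimation

The individuals are divided into three folds, and Folds 1 and 2 each consist of $2T$ batches. Independently, each individual enters Fold 3 with probability $1/3$ and any given batch with probability $1/(6T)$. Clients that share an individual use the same label, obtained from shared randomness. Each individual is counted once for each pair recorded together.

Clients send sums and counts. For every $i,j$, including $i=j$, the server forms the following averages over the available individuals:

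- $\hat\Sigma^t_{ij}$, the average of $x_ix_j$ in batch $t$ of Fold 1 or Fold 2;
- $\hat\mu_{ph}(i,j)$, the average of $f_p(x_i)x_j^h$ in Fold 3, where $f_p(x)=x^p\,\mathbb I\{|x|^p\le1/\varepsilon\}$, $0\le p\le R$ and $0\le h\le2$.

Substituting $\hat\mu$ for the moments gives the estimates $\hat C_{r-h,h}(x_i,x_j)$.

### Step 2: Parent Set Recovery

We compute regressions by stochastic approximation with averaging (Polyak and Juditsky 1992), using a fresh batch at each iteration. Given $(s,S)$ and Fold 1 or 2, start from $\theta^1=0$ and iterate

$$w^t=\mathbf 1_s-\theta^t,\qquad \theta^{t+1}=\Pi\big(\theta^t+\Lambda^{-1}(\hat\Sigma^tw^t)_S\big). \tag{6}$$

Here the subscript $S$ sets the other coordinates to zero, and $\Pi$ projects onto the ball of radius $2\Lambda^3$. The outputs are

$$\hat\theta=\frac1T\sum_{t=T+1}^{2T}\theta^t,\qquad \hat\rho=\frac1T\sum_{t=T+1}^{2T}\hat\Sigma^tw^t,\qquad \hat\alpha_j=\frac{\hat\rho_j}{\max\{\hat\rho_s,1/(2\Lambda)\}}. \tag{7}$$

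Algorithm 1 alternates greedy additions with pruning, an idea from sparse recovery (Needell and Tropp 2009; Zhang 2011).

> **Algorithm 1: Select$(s,P)$, using Fold 1**
>
> 1. Set $S\leftarrow\emptyset$ and $k\leftarrow q$.
> 2. Repeat $N$ times: add to $S$ the $k$ indices $j\in P\setminus S$ with the largest $|\hat\rho_j(s,S)|$, or all of them if fewer remain. Break ties by index.
> 3. Set $S\leftarrow\{j\in S:|\hat\theta_j(s,S)|\ge\beta/2\}$ and $k\leftarrow\lfloor k/2\rfloor$.
> 4. If $k\ge1$, go to line 2. Otherwise return $S$.

### Step 3: Federated Causal Structure Learning

When a variable $k$ is accepted with parent set $S$, the server runs Eqs. (6)–(7) for $(k,S)$ on Fold 2 and stores three estimates.

- **Causal strengths.** Set $\hat b_k=\hat\theta$.
- **Total effects.** Set $\hat a_{jk}=\hat\alpha_j\,\mathbb I\{|\hat\alpha_j|>2C_*\varepsilon\}$, where the constant $C_*$ is fixed in Appendix B.
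- **Noise cumulants.** Use $C_r(e_k)=C_{r-1,1}(x_k,e_k)$. In the moment formula for this cumulant, replace $\mathbb E[x_k^p]$ by $\hat\mu_{p0}(k,k)$ and $\mathbb E[x_k^pe_k]$ by $\sum_j(\mathbf 1_k-\hat b_k)_j\,\hat\mu_{p1}(k,j)$.

These estimates use the original messages and no numerical output of earlier stages. Substituting them into Eqs. (4)–(5), with $\hat\alpha(s,S)$ from Fold 2, defines $\hat\tau(s,P,S)$.

> **Algorithm 2: FedESI**
>
> 1. Collect the messages of Step 1 and set $P\leftarrow\emptyset$.
> 2. For every $s\notin P$, compute $S_s\leftarrow\mathrm{Select}(s,P)$.
> 3. Accept all $s\notin P$ with $\hat\tau(s,P,S_s)\le c_*\beta/2$. If there are none, report failure.
> 4. Store the estimates for the accepted variables and add these variables to $P$.
> 5. If variables remain, go to line 2. Otherwise return $\hat{\mathbf B}$.

**Theorem 4** *There is $C_0=C_0(\Lambda,\gamma,R)$ such that the following holds under Assumptions 1 and 2. If $\delta\le1/2$ and*

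$$n\ge C_0\,\frac{\log(d/\delta)}{\beta^2},$$

*then, with probability at least $1-\delta$, FedESI returns the true graph and*

$$\max_{i,j}|\hat b_{ij}-b_{ij}|\le C\sqrt{\log(d/\delta)/n}.$$

## Privacy and Cost Analysis

### Privacy Analysis

The server needs only sums and counts totalled over clients, so secure aggregation can be applied. We do not claim differential privacy.

### Communication Cost

There is one round. A client with $d'$ variables sends $O((T+R)d'^2)$ numbers, where $T=O(\log n)$. The server calls Algorithm 1 at most $d^2$ times. Each call uses $O(\log(2q))$ regressions, each costing $O(Td^2)$ arithmetic operations. Its work after aggregation is thus polynomial in $d$ and $\log n$.

### Sample Cost

More communication cannot improve the rate of Theorem 4.

**Theorem 5** *There are absolute constants $\Lambda_0,\gamma_0>0$ such that the following holds for $\Lambda\ge\Lambda_0$, $\gamma\le\gamma_0$ and $\delta\le1/8$. Suppose that, for each pair of distinct variables, at most $n$ individuals have both recorded, at the same client or at different clients. If a procedure with access to all raw data recovers the graph with probability at least $1-\delta$ for every model satisfying Assumption 2, then*

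$$n\ge\frac{\log(d/\delta)}{8\beta^2}.$$

In particular, one client holding $n$ complete records and $\binom d2$ clients each holding $n$ unrelated bivariate records need the same order of $n$.

## Conclusion

Covariances and two cross cumulants per order identify sources exactly when all but at most one noise term have a nonzero cumulant among the higher orders used. Under Assumption 2, the criterion yields a one-round algorithm whose sample size is optimal in $d$, $\beta$ and $\delta$. The results are theoretical. We have not optimized the dependence on $(\Lambda,\gamma,R)$, and the algorithm takes these quantities and $\beta$ as inputs. Client-specific noise laws and latent variables remain to be studied.

## References

Anandkumar, A.; Ge, R.; Hsu, D.; Kakade, S. M.; and Telgarsky, M. 2014. Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research*, 15: 2773–2832.

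Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.

Chen, W.; Gu, W.; Peng, L.; Yan, T.; Cai, R.; Hao, Z.; and Zhang, K. 2025. Horizontal and vertical federated causal structure learning via higher-order cumulants. An earlier version, in which Theorem 3 is numbered Theorem 1, is arXiv:2507.06888.

Drton, M.; Garrote-López, M.; Nikov, N.; Robeva, E.; and Wang, Y. S. 2025. Causal discovery for linear non-Gaussian models with disjoint cycles. arXiv:2507.10767.

Huang, B.; Zhang, K.; Gong, M.; and Glymour, C. 2020. Causal discovery from multiple data sets with non-identical variable sets. In *AAAI*, volume 34, 10153–10161.

Needell, D.; and Tropp, J. A. 2009. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Applied and Computational Harmonic Analysis*, 26(3): 301–321.

Oh, S.; Han, S.; and Park, G. 2025. Optimal estimation of linear non-Gaussian structure equation models. In *AISTATS*, PMLR 258, 748–756.

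Polyak, B. T.; and Juditsky, A. B. 1992. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4): 838–855.

Robeva, E. 2016. Orthogonal decomposition of symmetric tensors. *SIAM Journal on Matrix Analysis and Applications*, 37(1): 86–102.

Rudelson, M.; and Vershynin, R. 2013. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82): 1–9.

Schneider, M.; Grosdos, A.; and Uschmajew, A. 2026. Causal discovery in linear models via principal skewness analysis. arXiv:2612.24921.

Shimizu, S.; Hoyer, P. O.; Hyvärinen, A.; and Kerminen, A. 2006. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7: 2003–2030.

Shimizu, S.; et al. 2011. DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. *Journal of Machine Learning Research*, 12: 1225–1248.

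Wang, Y. S.; and Drton, M. 2020. High-dimensional causal discovery under non-Gaussianity. *Biometrika*, 107(1): 41–59.

Zhang, T. 2011. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Transactions on Information Theory*, 57(7): 4689–4708.

## Appendix A: Proofs for the Identification Criterion

### Common Identities

Write $x_j=\ell_j^\top z$, where $z_k=e_k/\sigma_k$ and $\ell_{jk}=a_{jk}\sigma_k$. The vectors $\ell_j$ form a basis of $\mathbb R^d$.

Fix an ancestral set $P$, an index $s\notin P$ and a set $S\subseteq P$. Write $y=u^\top z$ and $\tilde x_s=v^\top z$. Since $x_S$ involves only noise terms in $P$, the vector $v$ agrees with $u$ outside $P$ and vanishes on $P$. Also $u_s=v_s=\sigma_s$. With $\nu=\|u\|^2$, we have $\alpha_j=\langle u,\ell_j\rangle/\nu$.

Fix an order $r\ge3$ and put

$$\kappa_k=C_r(z_k),\qquad \lambda=C_r(\tilde x_s),\qquad G_k=\kappa_kv_k^{r-1}-\lambda u_k/\nu,$$

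$$D_h(j)=\sum_k\kappa_kv_k^{r-h}\ell_{jk}^h-\alpha_j^h\lambda\qquad(h=1,2).$$

The $D_h(j)$ are the differences in Eq. (5), and

$$\langle G,\ell_j\rangle=D_1(j). \tag{8}$$

If $\lambda\ne0$, define $t_k=\nu\kappa_kv_k^{r-2}/\lambda$. Direct expansion gives

$$u_k(t_k-1)=\frac\nu\lambda G_k,\qquad \sum_kt_k(\ell_{jk}-\alpha_ju_k)^2=\frac\nu\lambda\big(D_2(j)-2\alpha_jD_1(j)\big). \tag{9}$$

When $G=0$, the first identity is the known description of the eigenvectors of an orthogonally decomposable tensor (Anandkumar et al. 2014; Robeva 2016). The second identity, together with acyclicity, will exclude the unwanted eigenvectors using pairs only.

Indeed, suppose $j\ne s$ and $t_j\ne0$. Then $a_{sj}\ne0$, so $j$ is an ancestor of $s$ and $\ell_{js}=0$. The squares with $k=j$ and $k=s$ in Eq. (9) then satisfy

$$(\sigma_j-\alpha_ju_j)^2+\alpha_j^2\sigma_s^2\ \ge\ \frac{\sigma_j^2\sigma_s^2}{u_j^2+\sigma_s^2}\ \ge\ \frac{\sigma_j^2\sigma_s^2}{\nu}, \tag{10}$$

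by minimizing over $\alpha_j$.

Finally, if $\mathrm{pa}(s)\subseteq S$, then $y=\tilde x_s=e_s$ and $\alpha_j=a_{js}$, so all $D_h(j)$ vanish. This proves the "only if" part of Theorem 1 and part 1 of Theorem 3.

### Proof of Theorem 1

Take $P=S=\emptyset$, so that $u=v=\ell_s$. Note that $D_h(s)=0$ always holds. Suppose the criterion holds at order $r$. Then $G=0$ by Eq. (8).

If $\lambda\ne0$, Eq. (9) gives $t_k=1$ on the support of $u$, while $t_k=0$ elsewhere. The second identity in Eq. (9) is therefore a vanishing sum of squares. By Eq. (10), no $j\ne s$ lies in the support of $u$.

Suppose instead that the criterion holds with $\lambda=0$ at every order $3,\dots,R$. Then $C_r(z_k)u_k^{r-1}=0$ for all these $r$ and all $k$. By hypothesis, the support of $u$ has at most one element, and it contains $s$.

In both cases $x_s=e_s$. Hence $b_s^\top X=0$, and $b_s=0$ because $\Sigma$ is nonsingular. ∎

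### Proof of Corollary 2

For ancestral $P$, the variables $(\tilde x_j)_{j\notin P}$ follow Eq. (1) with the corresponding submatrix of $\mathbf B$ and the remaining noise terms. Suppose that the columns of $\mathbf A$ and the noise cumulants indexed by $P$ are known.

Eq. (4) gives the required cumulants of the reduced model, and Theorem 1 finds one of its sources $s$. Then $\tilde x_s=e_s$. This gives $C_r(e_s)$ for $2\le r\le R$ and $a_{js}=\mathrm{Cov}(\tilde x_s,\tilde x_j)/\mathrm{Var}(\tilde x_s)$. The set $P\cup\{s\}$ is ancestral, so induction determines $\mathbf A$ and hence $\mathbf B$. ∎

### Proof of Theorem 3

Assumption 2 gives $(1+\|b_k\|^2)/\Lambda\le\sigma_k^2\le\Lambda$. Since $|b_{kj}|\le b_{kj}^2/\beta$, it follows that

$$1+\|b_k\|^2\le\Lambda^2,\qquad 1+\sum_j|b_{kj}|\le\Lambda^2/\beta. \tag{11}$$

Similarly, $1/\Lambda\le\nu\le\Lambda$, $\|\theta\|\le\Lambda$ and $|\alpha_j|\le\Lambda$. Sub-Gaussianity gives $|\kappa_k|\le C$.

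Suppose $\mathrm{pa}(s)\not\subseteq S$. Write $\tau=\tau(s,P,S)$ and $\eta=\tau/\beta$. We may assume that $\eta$ is below a sufficiently small constant, since otherwise there is nothing to prove. Choose $r$ with $|\kappa_s|\ge\gamma$.

*Every weight $t_k$ is large or nearly zero.* We have $\sigma_k\mathbf 1_k=\ell_k-\sum_jb_{kj}\ell_j$. Eqs. (8) and (11) therefore give $|G_k|\le\Lambda^{5/2}\eta$ for all $k$. Taking $k=s$ yields

$$|\lambda|\sigma_s/\nu\ge\gamma\sigma_s^{r-1}-\Lambda^{5/2}\eta,$$

so $|\lambda|\ge c$. Consequently $|t_k|\le C|u_k|$. If $t_k<1/2$, Eq. (9) gives $|u_k|\le C\eta$, and so $|t_k|\le C\eta$. Since $u_s\ge\Lambda^{-1/2}$, we must have $t_s\ge1/2$.

*Only $t_s$ is large.* Suppose $t_j\ge1/2$ for some $j\ne s$. All weights are at least $-C\eta$, and $\|\ell_j-\alpha_ju\|^2\le\|\ell_j\|^2\le\Lambda$. By Eq. (10), the sum in Eq. (9) is at least $\Lambda^{-3}/2-C\eta$. Its right side is at most $C\tau\le C\eta$, which is a contradiction.

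*A missing parent forces the gap.* Put $\omega=b_s-\theta$, which is nonzero because a parent lies outside $S$. Since $y-e_s=\omega^\top X$, the vector $u'=u-\sigma_s\mathbf 1_s$ equals $\sum_j\omega_j\ell_j$. As $t_k<1/2$ for all $k\ne s$, Eq. (9) gives

$$|\langle G,u'\rangle|=\frac{|\lambda|}\nu\sum_{k\ne s}u_k^2(1-t_k)\ge\frac{|\lambda|}{2\nu}\,\omega^\top\Sigma\omega\ge c\|\omega\|^2 .$$

For $j\in S$, both $\tilde x_j$ and $\alpha_j$ vanish, so $D_1(j)=0$. For $j\notin S$, we have $\omega_j=b_{sj}$. By Eq. (8),

$$|\langle G,u'\rangle|\le\tau\sum_{j\notin S}|b_{sj}|\le\frac\tau\beta\|\omega\|^2 .$$

The two bounds give $\tau\ge c\beta$. ∎

## Appendix B: Proof of Theorem 4

The sample size condition reads $\varepsilon\le c_0\beta$, where $c_0=C_0^{-1/2}$. We choose $c_0$ last, and no other constant depends on it. Note that $H\ge1$, and that $T\le C\log(1/\varepsilon)\le1/\varepsilon$ for small $c_0$.

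### Batch Sizes

Put $m=n/(12T)$. By Chernoff's bound, every pair has at least $m$ observations in each batch and at least $n/6$ in Fold 3, except with probability at most

$$5Td^2e^{-n/(48T)}\le5\varepsilon^{-1}d^2e^{-H/(48\varepsilon)}\le\delta/4 .$$

We condition on such a labeling. Distinct batches and folds are then independent.

Every set visited by Algorithm 1 has size at most $\bar q=\min\{d,2Nq\}$, and $\bar q\le Cc_0^2/\varepsilon^2$. Using $\log x\le2\sqrt x$, we get

$$\bar q\log\frac1{\varepsilon^2}=\bar q\log\bar q+\bar q\log\frac1{\bar q\varepsilon^2}\le\bar qH+\frac{2\sqrt{\bar q}}\varepsilon\le Cc_0n .$$

Hence

$$\bar q\le Cc_0\,m. \tag{12}$$

### Accuracy of the Regressions

**Lemma 6** *Fix $s\notin S$ with $|S|\le\bar q$, a unit vector $u$, and $x\in[H,n]$. With probability at least $1-8e^{-x}$,*

$$|u^\top(\hat\theta-\theta)|+|u^\top(\hat\rho-\rho)|\le C\sqrt{x/n}.$$

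*Proof.* We use the Hanson–Wright inequality (Rudelson and Vershynin 2013) in its moment generating function form. If $Z$ has independent centered coordinates of sub-Gaussian norm at most $\Lambda$, then

$$\mathbb E\exp\big(\lambda(Z^\top MZ-\mathbb EZ^\top MZ)\big)\le\exp(C\lambda^2\|M\|_F^2)\quad\text{for }|\lambda|\le c/\|M\|_{\rm op}.$$

*One batch.* Write $\hat\Sigma^t_{ij}=\sum_\iota\Omega^\iota_{ij}x_i^\iota x_j^\iota$, where $\iota$ indexes individuals, $0\le\Omega_{ij}^\iota\le1/m$ and $\sum_\iota\Omega^\iota_{ij}=1$. Let $L$ have rows $\ell_j^\top$, so that $\|L\|_{\rm op}^2\le\Lambda$.

For fixed $w$, the quantity $u^\top\hat\Sigma^tw$ is a quadratic form in the standardized noise terms. Its matrix $M$ is block diagonal, with blocks $L^\top(\Omega^\iota\circ uw^\top)L$, where $\circ$ is the entrywise product. Therefore $\|M\|_F^2\le\Lambda^2\|w\|^2/m$ and $\|M\|_{\rm op}\le\Lambda\|w\|/m$.

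The vector $w^t$ is bounded and depends only on earlier batches. With $W^t=\hat\Sigma^t-\Sigma$, we obtain

$$\mathbb E\big[e^{\lambda u^\top W^tw^t}\mid\text{earlier batches}\big]\le e^{C\lambda^2/m}\quad\text{for }|\lambda|\le cm. \tag{13}$$

Iterate this bound, apply Markov's inequality, and use $Tm=n/12$ and $x\le n$. For any deterministic vectors $u_t$ of norm at most $C$, this gives

$$\Big|\frac1T\sum_{t\le2T}u_t^\top W^tw^t\Big|\le C\sqrt{x/n} \tag{14}$$

with probability at least $1-2e^{-x}$.

*The projections.* Work on the coordinates in $S$. Put $\Gamma=\mathbf I-\Sigma_{SS}/\Lambda$, so that $0\preceq\Gamma\preceq(1-\Lambda^{-2})\mathbf I$, and put $\xi^t=\Lambda^{-1}(W^tw^t)_S$. Eq. (6) becomes

$$\theta^{t+1}-\theta=\Gamma(\theta^t-\theta)+\xi^t-p^t,$$

where $p^t$ is the correction made by $\Pi$. The noiseless update $\Gamma\theta^t+(\mathbf I-\Gamma)\theta$ has norm at most $(1-\Lambda^{-2})2\Lambda^3+\Lambda\le2\Lambda^3-1$. Thus $\|p^t\|\le(\|\xi^t\|-1)_+$.

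Take a $1/2$-net of the unit sphere of $\mathbb R^S$ with at most $5^{|S|}$ points. Apply Eq. (13) to each point with $\lambda=c'm$, where the constant $c'$ is small enough that $C\lambda^2/m\le\lambda/4$. By Eq. (12),

$$\mathbb E\big[e^{\lambda\|p^t\|/2}\mid\text{earlier batches}\big]\le1+5^{|S|}e^{-\lambda/4}\le2 .$$

It follows that, with probability at least $1-e^{-x}$,

$$\frac1T\sum_{t\le 2T}\|p^t\|\le C\,\frac{T+x}n\le C\sqrt{x/n}. \tag{15}$$

*Averaging.* Unrolling the recursion gives

$$\hat\theta-\theta=-\frac1T\sum_{t=T+1}^{2T}\Gamma^{t-1}\theta+\frac1T\sum_{i<2T}V_i(\xi^i-p^i),\qquad V_i=\sum_{t=\max(T,i)+1}^{2T}\Gamma^{t-1-i}.$$

The $V_i$ are deterministic and satisfy $\|V_i\|_{\rm op}\le\Lambda^2$. The first term has norm at most $\Lambda e^{-T/\Lambda^2}\le\Lambda\varepsilon$. Eqs. (14) and (15) now bound $u^\top(\hat\theta-\theta)$, with failure probability at most $3e^{-x}$.

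Finally,

$$\hat\rho-\rho=-\Sigma(\hat\theta-\theta)+\frac1T\sum_{t=T+1}^{2T}W^tw^t .$$

Apply the preceding bound in the direction of $\Sigma u$, and apply Eq. (14) once more. ∎

### Correctness of the Parent Sets

**Lemma 7** *With probability at least $1-\delta/4$, $\mathrm{Select}(s,P)=\mathrm{pa}(s)$ for all ancestral $P$ and all $s\notin P$ with $\mathrm{pa}(s)\subseteq P$.*

*Proof.* We first establish a uniform bound. Consider any $s$, any integer $1\le l\le(N+1)q$, any $S\not\ni s$ with $|S|\le\bar q$ and $|S\triangle\mathrm{pa}(s)|\le l$, and any $J$ with $|J|\le l$. We claim that, simultaneously,

$$\|(\hat\theta-\theta)_J\|+\|(\hat\rho-\rho)_J\|\le C\varepsilon\sqrt l. \tag{16}$$

For given $(s,l)$, there are at most $(5(d+1)^2)^l\le d^{6l}$ choices of $S$, $J$ and a point in a $1/2$-net of the unit sphere of $\mathbb R^J$. Apply Lemma 6 with $x=20lH$, which is at most $n$ for small $c_0$. The total failure probability is at most $8d\sum_{l\ge1}d^{6l}(\delta/d)^{20l}\le\delta/4$.

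Assume Eq. (16). Write $b=b_s$ and define

$$D(S)=\sum_{j\in S\triangle\mathrm{pa}(s)}\max\{b_j^2,\beta^2\}.$$

We show that if $D(S)\le\beta^2k$ on entering line 2, then the pruned set $S'$ has $D(S')\le\beta^2k/4$. This suffices. The condition holds initially by Eq. (11). It persists because $k/4\le\lfloor k/2\rfloor$ for $k\ge2$. At $k=1$, it forces $S'=\mathrm{pa}(s)$.

*Additions.* Throughout line 2, $|S\triangle\mathrm{pa}(s)|\le(N+1)k$. So Eq. (16) applies, with error at most $\zeta=C\varepsilon\sqrt{(N+1)k}$. Since $e_s$ is independent of $x_P$,

$$F(S):=\mathrm{Var}(y)-\sigma_s^2=(b-\theta)^\top\Sigma(b-\theta).$$

On entry, optimality of $\theta$ gives $F(S)\le\Lambda D(S)\le\Lambda\beta^2k$.

Let $U=\mathrm{pa}(s)\setminus S$, so that $|U|\le k$. Since $\rho$ vanishes on $S$,

$$F(S)=\sum_{j\in U}b_j\rho_j\le\|b-\theta\|\,\|\rho_U\|\le\sqrt{\Lambda F(S)}\,\|\rho_U\| .$$

Thus $\|\rho_U\|^2\ge F(S)/\Lambda$. The added set $J$ satisfies $\|\hat\rho_J\|\ge\|\hat\rho_U\|$. Hence $\|\rho_J\|\ge\|\rho_U\|-2\zeta$, and $\|\rho_J\|^2\ge\|\rho_U\|^2/2-4\zeta^2$. Comparing the new residual with $y-\Lambda^{-1}\rho_J^\top X$ gives

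$$F(S\cup J)\le F(S)-\frac{\|\rho_J\|^2}\Lambda\le\Big(1-\frac1{2\Lambda^2}\Big)F(S)+\frac{4\zeta^2}\Lambda .$$

After $N$ additions, the choice of $N$ yields

$$\|\theta-b\|^2\le\Lambda F(S)\le\beta^2k/64+8\Lambda^2\zeta^2 .$$

*Pruning.* Every $j\in S'\triangle\mathrm{pa}(s)$ has $|\hat\theta_j-b_j|\ge\max\{|b_j|,\beta\}/2$. For any set $J$ of at most $k$ such indices,

$$\sum_{j\in J}\max\{b_j^2,\beta^2\}\le8\|\theta-b\|^2+8\zeta^2\le\beta^2k/4,$$

provided $c_0$ is small. No such $J$ can have $k$ elements. We may therefore take $J=S'\triangle\mathrm{pa}(s)$, which gives $D(S')\le\beta^2k/4$. ∎

### Accuracy of the Higher Moments

**Lemma 8** *Let $w_1,\dots,w_d$ be vectors of norm at most $1+2\Lambda^3$, independent of Fold 3. With probability at least $1-\delta/4$, for all $i,j,p,h$,*

$$\big|\hat\mu_{ph}(i,j)-\mathbb E[x_i^px_j^h]\big|\le C\varepsilon,\qquad\Big|\sum_jw_{ij}\,\hat\mu_{p1}(i,j)-\mathbb E[x_i^p\,w_i^\top X]\Big|\le C\varepsilon .$$

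*Proof.* Condition on the $w_i$. For $Y=x_j^h$ or $Y=w_i^\top X$, the truncation bias is at most $\varepsilon\,\mathbb E[x_i^{2p}|Y|]\le C\varepsilon$.

Let $\Omega^\iota_{ij}\le6/n$ be the averaging weights in Fold 3. Each estimate is a sum of independent terms $Z_\iota=f_p(x_i^\iota)Y_\iota$, where

$$Y_\iota=\Omega^\iota_{ij}(x_j^\iota)^h\qquad\text{or}\qquad Y_\iota=\sum_j\Omega^\iota_{ij}w_{ij}x_j^\iota .$$

Put $\nu_\iota=\Omega^\iota_{ij}$ in the first case and $\nu_\iota^2=\sum_j(\Omega^\iota_{ij}w_{ij})^2$ in the second. In both cases $Y_\iota$ has sub-exponential norm at most $C\nu_\iota$, with $\max_\iota\nu_\iota\le C/n$ and $\sum_\iota\nu_\iota^2\le C/n$. By Cauchy–Schwarz, for every integer $l\ge2$,

$$\mathbb E|Z_\iota|^l\le\varepsilon^{2-l}\,\mathbb E\big[(x_i^\iota)^{2p}|Y_\iota|^l\big]\le\varepsilon^{2-l}\,l!\,(C\nu_\iota)^l .$$

Thus $\sum_\iota\mathbb E|Z_\iota|^l\le l!\,VM^{l-2}/2$, with $V=C/n$ and $M=C/(\varepsilon n)$. Under this condition, Bernstein's inequality (Boucheron, Lugosi, and Massart 2013, Theorem 2.10) bounds the deviation of the sum by $\sqrt{2Vx}+Mx$ with probability at least $1-2e^{-x}$. Take $x=CH$ and a union bound. ∎

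### Completion of the Proof

Define the deterministic ancestral sets

$$P_0=\emptyset,\qquad P_{i+1}=\{s:\mathrm{pa}(s)\subseteq P_i\}.$$

They increase to the set of all variables within $d$ steps. Consider the pairs $(s,\mathrm{Select}(s,P_i))$ with $s\notin P_i$, together with the pairs $(k,\mathrm{pa}(k))$. There are at most $d^2+d$ of them, and they depend only on Fold 1.

*Regressions.* Condition on Fold 1 and apply Lemma 6 to Fold 2, with $x=CH$. Use all these pairs, all coordinate directions, and the directions of the vectors $g_{kp}=\mathbb E[x_k^pX]$ with $p\le R$. These vectors are bounded, because $\|g_{kp}\|^2=\mathbb E[x_k^p\,g_{kp}^\top X]\le C\|g_{kp}\|$. With probability at least $1-\delta/4$, all the resulting errors are at most $C\varepsilon$.

Since $\rho_s\ge1/\Lambda$ and $|\rho_j|\le\Lambda$, there is then a constant $C_*$ with $|\hat\alpha_j-\alpha_j|\le C_*\varepsilon$ for all these pairs. This is the constant used in Step 3.

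*Stored estimates.* Form the estimates of Step 3 for each $k$ with $S=\mathrm{pa}(k)$. Thresholding gives

$$|\hat a_{jk}-a_{jk}|\le3C_*\varepsilon,\qquad|\hat a_{jk}|\le2|a_{jk}|. \tag{17}$$

Apply Lemma 8 with $w_k=\mathbf 1_k-\hat b_k$. For a fresh copy of $X$,

$$\big|\mathbb E[x_k^p\,w_k^\top X]-\mathbb E[x_k^pe_k]\big|=|g_{kp}^\top(\hat b_k-b_k)|\le C\varepsilon .$$

Cumulants are fixed polynomials in bounded moments. Hence all estimates of $C_r(e_k)$ and $C_{r-h,h}(x_i,x_j)$ have error at most $C\varepsilon$.

*Errors do not accumulate.* Put $M_k=\max\{|a_{sk}|,|a_{jk}|\}$. Since $\sum_ka_{jk}^2\sigma_k^2=\Sigma_{jj}$, we have $\sum_kM_k^2\le2\Lambda^2$. By Eq. (17), the $k$-th summand in Eq. (4) is estimated with error at most $C\varepsilon M_k^{r-1}$. As $r\ge3$, this is at most $C\varepsilon M_k^2$. The whole sum therefore has error at most $C\varepsilon$, whatever the size of $P$.

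Consequently, at each $P_i$, the scores computed from these estimates satisfy

$$|\hat\tau-\tau|\le C\varepsilon<c_*\beta/2$$

for small $c_0$.

*Induction.* Suppose that the algorithm has reached $P_i$ with correct parent sets. Its stored estimates are then those analyzed above. If $s\notin P_i$ and $\mathrm{pa}(s)\subseteq P_i$, Lemma 7 gives $S_s=\mathrm{pa}(s)$, and Theorem 3 shows that $s$ is accepted. If $\mathrm{pa}(s)\not\subseteq P_i$, then $S_s\subseteq P_i$ misses a parent, and Theorem 3 shows that $s$ is rejected. The algorithm thus reaches $P_{i+1}$ with correct parent sets.

At termination the graph is correct, and $|\hat b_{kj}-b_{kj}|\le C\varepsilon$ for all $k,j$. The labeling and the three folds each contribute at most $\delta/4$ to the failure probability. ∎

## Appendix C: Proof of Theorem 5

Let $U$ equal $2$ with probability $1/5$ and $-1/2$ otherwise. Let $g$ be an independent standard normal variable, and put $\xi=(U+g)/\sqrt2$. Then $\xi$ is centered, sub-Gaussian and skewed, with variance one. By data processing from its Gaussian component,

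$$\mathrm{KL}(\xi+a\,\|\,\xi+a')\le(a-a')^2\qquad\text{for all real }a,a'. \tag{18}$$

Let $M=\lfloor d/2\rfloor$. Under the null model $Q_0$, all variables are independent. The odd-indexed ones have the law of $\xi$. The even-indexed ones have the law of $\beta\xi'+\xi''$, where $\xi',\xi''$ are independent copies of $\xi$. For $1\le i\le M$, the model $Q_i$ differs only in that $x_{2i}=\beta x_{2i-1}+\xi''$.

In all these models, the covariance eigenvalues lie in $[1/3,3]$. The standardized noise terms have uniformly bounded sub-Gaussian norms and third cumulants at least $2^{-3/2}C_3(\xi)$. So Assumption 2 holds with absolute constants.

An individual for whom $x_{2i-1}$ and $x_{2i}$ are not both recorded has the same observed law under $Q_i$ and $Q_0$. Each other individual contributes a divergence of at most $\beta^2\,\mathbb E(\xi-\xi')^2=2\beta^2$, by convexity and Eq. (18). The divergence between the laws of all recorded data under $Q_i$ and $Q_0$ is thus at most $2n\beta^2$.

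Let $\mathcal E_i$ be the event that the procedure returns the graph of $Q_i$. These events are disjoint, and each is an error under $Q_0$. Hence some $i$ has $Q_0(\mathcal E_i)\le\delta/M$, while $Q_i(\mathcal E_i)\ge1-\delta$. Data processing gives

$$2n\beta^2\ge(1-\delta)\log\frac M\delta-\log2\ge\frac12\log\frac M\delta\ge\frac14\log\frac d\delta ,$$

where we used $\delta\le1/8$, $M\ge d/3$ and $d/\delta\ge16$. ∎
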